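# Fixed point sets of θ-generalized demimetric mappings with θ < 0 and the topology of Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Hilbert space, the fixed point sets of continuous θ-generalized demimetric mappings are exactly the nonempty closed convex sets. We ask how much of this remains true for θ < 0 in a locally compact, geodesically complete Hadamard space $X$. We prove that these fixed point sets are convex if $\dim X\le 3$ or if $X$ is a topological manifold. In each dimension $n\ge4$, however, there is such a space in which every nonempty closed subset of a flat $\mathbb R^{n-3}$ occurs, even for Lipschitz mappings. In the other direction, if every singleton of $X$ occurs, then $X$ is homeomorphic to a Euclidean space. The converse holds in dimensions at most four, where all nonempty compact convex sets then occur, and it fails in every higher dimension. As an application, we obtain a convergent proximal point algorithm for continuous mappings with θ < 0 on Hadamard spaces that are topological manifolds.

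**Keywords:** θ-generalized demimetric mappings, fixed point sets, Hadamard spaces, spaces of directions, manifold recognition

**MSC 2020:** 47H09, 47H10, 53C23, 57N15

## 1 Introduction

Let $X$ be a Hadamard space, and write $F(T)$ for the fixed point set of a mapping $T\colon X\to X$. Given $\theta\ne0$, the mapping $T$ is called *θ-generalized demimetric* if $F(T)\neq\emptyset$ and

$$\theta\langle\overrightarrow{uv},\overrightarrow{uTu}\rangle\ge d^2(u,Tu)\quad\text{for all } u\in X,\ v\in F(T). \tag{1}$$

Here $2\langle\overrightarrow{uv},\overrightarrow{uz}\rangle=d^2(u,v)+d^2(u,z)-d^2(v,z)$. We denote by $\mathcal F_\theta(X)$ the family of fixed point sets of all *continuous* θ-generalized demimetric self-mappings of $X$.

Demimetric mappings are due to Takahashi [1], and Aremu et al. [2] carried them over to Hadamard spaces. Kawasaki and Takahashi [3] introduced the parameter θ in Banach spaces, and definition (1) is that of Ogwo et al. [4] (see also [5]). For $\theta>0$, condition (1) describes the demimetric, or demicontractive, mappings studied in [2,6]. The new mappings are those with $\theta<0$. For them, (1) is equivalent to

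$$d^2(Tu,v)\ge d^2(u,v)+\kappa\, d^2(u,Tu),\qquad \kappa:=1+\frac{2}{|\theta|}>1, \tag{2}$$

so that every fixed point repels.

In a Hilbert space, $F(T)$ is closed and convex for either sign of θ [3], because (1) is an affine condition on $v$. Conversely, for $\theta<0$, a nonempty closed convex set $C$ is the fixed point set of the θ-generalized demimetric mapping $I+|\theta|(I-P_C)$, where $P_C$ is the metric projection. In Hadamard spaces, convexity of $F(T)$ is asserted for all $\theta\ne0$ in [4, Proposition 3.5]. That proof divides (1) by θ without reversing the inequality, so it does not cover $\theta<0$. This leads to the following question.

*For $\theta<0$, which subsets of a Hadamard space belong to $\mathcal F_\theta(X)$?*

We show that the answer depends on the topology of the space. For $\theta<0$ and locally compact, geodesically complete Hadamard spaces $X$, we prove the following.

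(i) Every member of $\mathcal F_\theta(X)$ is convex unless some iterated space of directions $\Sigma_\xi(\Sigma_aX)$ is contractible (Theorem 3.2). In particular, convexity holds if $\dim X\le3$ or if $X$ is a topological manifold (Corollary 3.3).

(ii) In each dimension $n\ge4$, there is an $X$ for which $\mathcal F_\theta(X)$ contains every nonempty closed subset of a flat $\mathbb R^{n-3}$ (Corollary 3.5).

(iii) If $\mathcal F_\theta(X)$ contains all singletons, then $X$ is homeomorphic to some $\mathbb R^n$ (Theorem 3.9).

(iv) If $X$ is homeomorphic to $\mathbb R^n$ with $n\le4$, then the compact members of $\mathcal F_\theta(X)$ are exactly the nonempty compact convex sets (Corollary 3.11). For each $n\ge5$, even singletons can be missing (Example 3.12).

No smoothness, polyhedral structure or lower curvature bound is assumed. We know of no earlier results of this kind for $\theta<0$.

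The proof of (i) uses the orbits of $T$ to contract a space of directions, in the spirit of Ważewski's retract method [7]. Throughout, we rely on the structure theory of Lytchak and Nagano [8,9]. For (iv) we also use work of Thurston [10] and of Lytchak, Nagano and Stadler [11]. The conclusion of (iii) is stronger than saying that $X$ is a manifold, since Davis and Januszkiewicz [12] constructed CAT(0) manifolds that are not homeomorphic to Euclidean space.

## 2 Preliminaries

Our general reference is [13]. A Hadamard space is a complete CAT(0) space, and we assume that it has more than one point. It is locally compact if and only if it is *proper*, that is, its closed balls are compact. A space is *geodesically complete* if every nonconstant geodesic extends to a local geodesic defined on $\mathbb R$. Dimension means covering dimension, and manifolds have no boundary. The point of $[u,v]$ at distance $t\,d(u,v)$ from $u$ is written $(1-t)u\oplus tv$.

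Let $Z$ be a complete CAT(1) space, for instance a Hadamard space, and let $z\in Z$. The completed space of directions $\Sigma_zZ$, with the angle metric $\angle$, is again CAT(1). For $0<d(z,u)<\pi$, or for all $u\ne z$ if $Z$ is CAT(0), let $\sigma_z(u)\in\Sigma_zZ$ be the direction of $[z,u]$. The mapping $\sigma_z$ is continuous. Geodesics of length less than π in a CAT(1) space are unique and depend continuously on their endpoints.

**Definition 2.1.** Let $a\ne b$ be points of a Hadamard space $X$, and let $\xi=\sigma_a(b)$. The *normal link* of $[a,b]$ at $a$ is $L(a,b):=\Sigma_\xi(\Sigma_aX)$. It may be empty, and the empty set is not regarded as contractible.

**Lemma 2.2.** *Let $X$ be a proper, geodesically complete Hadamard space, and let $a\neq b$ be points of $X$.*

(a) *$\Sigma_aX$ and $L(a,b)$ are compact, geodesically complete CAT(1) spaces, and some space of directions of $X$ is a round sphere (see [8] and [9, Section 2.3]).*

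(b) *$\dim L(a,b)\le\dim X-2$ (see [14]).*

(c) *$\sigma_a\colon X\setminus\{a\}\to\Sigma_aX$ is a homotopy equivalence (see [15] and [8, Section 3.2]).*

**Lemma 2.3.** [9, Theorem 1.1, Lemma 3.1 and Corollary 3.4] *Let $X$ be a proper Hadamard space. If all its spaces of directions are homotopy equivalent to $S^{n-1}$, then $X$ is a topological $n$-manifold. If $X$ is a topological $n$-manifold, then it is geodesically complete and, for $n\ge2$, every $L(a,b)$ has the homology of $S^{n-2}$.*

The next result combines theorems of Stallings, Freedman, Perelman and others.

**Lemma 2.4.** (see [16]) *Let $X$ be a contractible topological $n$-manifold. Then $X$ is homeomorphic to $\mathbb R^n$ if $n\le2$. The same holds for $n\ge3$ if $X$ is simply connected at infinity, that is, if for every compact $K\subset X$ all loops outside some larger compact set are null-homotopic in $X\setminus K$.*

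A nonempty compact subset of a manifold is *cell-like* if it can be contracted within each of its neighbourhoods. This property does not depend on the embedding.

**Lemma 2.5.** ([10] and [11, proof of Corollary 1.5]) *Let $X$ be a Hadamard space that is a topological $n$-manifold with $n\le4$. If $0<d(p,u)<R$, then the set $\{z\in X: d(p,z)=R,\ u\in[p,z]\}$ is cell-like.*

The case $n<4$ follows from the case $n=4$ by passing to $X\times\mathbb R^{4-n}$.

**Lemma 2.6.** [17] *Let $J\colon\Omega'\to\Omega$ be a proper continuous surjection with cell-like fibres between separable metric manifolds, and let $\mathcal V$ be an open cover of $\Omega$. Then there is a continuous $T\colon\Omega\to\Omega'$ such that, for each $u\in\Omega$, the points $u$ and $JTu$ lie in a common member of $\mathcal V$.*

**Lemma 2.7.** [18] *Let $Y$ be a Hadamard space and $f\colon Y\to(0,\infty)$ a continuous convex function. Let $Y\times_f\mathbb R^m$ denote $Y\times\mathbb R^m$ with the length metric in which a curve $(y,x)$ has length $\int(|y'|^2+f(y)^2|x'|^2)^{1/2}$. Then $Y\times_f\mathbb R^m$ is a Hadamard space.*

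We also need two elementary facts.

**Lemma 2.8.** *Let $X$ be a proper, geodesically complete Hadamard space, let $a\ne b$, and let $\omega>0$. For all $u\ne a$ sufficiently close to $a$,*

$$-\cos\angle_a(u,b)\le\frac{d(u,b)-d(a,b)}{d(a,u)}\le-\cos\angle_a(u,b)+\omega. \tag{3}$$

*Proof.* For $y$ in the compact unit sphere about $a$ and $0<r\le1$, let $f_r(y)$ be the quotient in (3) at $u=(1-r)a\oplus ry$. By convexity of $d(\cdot,b)$ and the first variation formula [13, Corollary II.3.6], the continuous functions $f_r$ decrease to the continuous function $-\cos\angle_a(\cdot,b)$ as $r\downarrow0$. By Dini's theorem, the convergence is uniform. By geodesic completeness, every $u\neq a$ near $a$ has the above form. □

**Lemma 2.9.** *Let $Z$ be a complete CAT(1) space, let $\Sigma_zZ$ be compact, and let $\delta\in(0,1)$. For every sufficiently small $r>0$, there is a continuous $\iota\colon\Sigma_zZ\to Z$ such that*

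$$(1-\delta)r\le d(z,\iota\zeta)\le r\quad\text{and}\quad\angle(\sigma_z\iota\zeta,\zeta)\le\delta\quad\text{for all }\zeta\in\Sigma_zZ.$$

*Proof.* Put $\varepsilon=\delta/20$. Choose geodesics $\gamma_1,\dots,\gamma_l$ issuing from $z$ whose directions $\zeta_i$ form an ε-net. For small $r$, we have $d(\gamma_i(r),\gamma_k(r))\le(\angle(\zeta_i,\zeta_k)+\varepsilon)r$ for all $i,k$. Let $\mu_i\colon\Sigma_zZ\to[0,1]$ be continuous, equal to $1$ on $\bar B(\zeta_i,\varepsilon)$ and to $0$ outside $B(\zeta_i,2\varepsilon)$. Define

$$y_0=z,\qquad y_i=(1-\mu_i(\zeta))y_{i-1}\oplus\mu_i(\zeta)\gamma_i(r),\qquad\iota\zeta=y_l.$$

Small balls are convex, so ι is a continuous mapping into $\bar B(z,r)$.

Given ζ, choose $i$ with $\angle(\zeta,\zeta_i)\le\varepsilon$. Then $y_i=\gamma_i(r)$, and every $\gamma_k(r)$ with $\mu_k(\zeta)>0$ lies in the convex ball $\bar B(\gamma_i(r),4\varepsilon r)$. Hence so does $\iota\zeta$. This gives $d(z,\iota\zeta)\ge(1-4\varepsilon)r$ and, by angle comparison, $\angle(\sigma_z\iota\zeta,\zeta_i)\le10\varepsilon$ for small $r$. □

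## 3 Main results

From now on, $\theta<0$ and κ is as in (2). We begin with the behaviour of orbits.

**Lemma 3.1.** *Let $T$ be a θ-generalized demimetric self-mapping of a Hadamard space $X$, and let $v\in F(T)$.*

(a) *$d(u,Tu)\le|\theta|\,d(u,v)$ for all $u\in X$.*

(b) *$d(y,v)\ge\frac12d(u,v)$ for all $u\in X$ and $y\in[u,Tu]$.*

(c) *If $X$ is proper and $T$ is continuous, then $d(T^ku,v)\to\infty$ uniformly on compact subsets of $X\setminus F(T)$.*

*Proof.* Put $r=d(u,v)$ and $t=d(u,Tu)$. By (2), $(r+t)^2\ge r^2+\kappa t^2$, which gives (a). Also $d(Tu,v)\ge t$, so the triangle inequality gives $2d(y,v)\ge r+d(Tu,v)-t\ge r$. This is (b).

For (c), note that $d(T^ku,v)$ is nondecreasing in $k$. If it is bounded, then $\sum_kd^2(T^ku,T^{k+1}u)<\infty$ by (2), so the orbit has a cluster point $w\in F(T)$. Since $d(u,w)\le d(T^ku,w)$ for all $k$, we get $u=w\in F(T)$. Thus, for each $R$, the increasing open sets $\{u:d(T^ku,v)>R\}$ cover $X\setminus F(T)$, and (c) follows. □

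**Theorem 3.2.** *Let $X$ be a proper, geodesically complete Hadamard space, and let $T\colon X\to X$ be a continuous θ-generalized demimetric mapping with $\theta<0$. If $F(T)$ is not convex, then there are distinct $a,b\in F(T)$ such that $L(a,b)$ is contractible.*

*Proof.* We shall factor the identity of $L(a,b)$, up to homotopy, through a convex set that contains no fixed point. Write $F=F(T)$, which is closed.

*Step 1: Choice of $a$ and $b$.* We argue as in Ekeland's variational principle [19]. Take $a_0,b\in F$ and $w\in[a_0,b]\setminus F$. For $\eta\in(0,\frac12)$, the set

$$K_\eta=\{v\in F:\ d(v,b)\ge d(w,b),\ \ (1-\eta)d(a_0,v)\le d(a_0,b)-d(v,b)\}$$

is compact and contains $a_0$. Suppose that, for arbitrarily small η, it contains a point with $d(v,b)=d(w,b)$. A cluster point of these points lies in $F\cap[a_0,b]$ and so equals $w$, which is impossible.

Fix η for which there is no such point. Let $a$ minimize $d(\cdot,b)$ on $K_\eta$, and put $r_0=d(a,b)-d(w,b)>0$. We write

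$$|u|=d(a,u),\qquad q(u)=d(u,b)-d(a,b),\qquad e(u)=|u|+q(u)\ge0.$$

By (2), none of these three functions decreases under $T$. For $0<r\le r_0$, let

$$D_r=\{u\in X:\ |u|\le r,\ \ q(u)\le-(1-\eta)r\}.$$

This intersection of two closed balls meets $[a,b]$, so it is nonempty, compact and convex. Its points satisfy $|u|\ge-q(u)\ge r/2$.

A point $v\in F\cap D_r$ would satisfy $d(w,b)\le d(v,b)<d(a,b)$ and $(1-\eta)d(a,v)\le d(a,b)-d(v,b)$. It would thus belong to $K_\eta$, contrary to the choice of $a$. Hence

$$D_r\cap F=\emptyset. \tag{4}$$

*Step 2: Mapping the link into $D_r$.* Put $\Sigma=\Sigma_aX$, $\xi=\sigma_a(b)$, $L=L(a,b)$, $\varphi(u)=\angle_a(u,b)$ and $M=1+|\theta|$.

Apply Lemma 2.9 to Σ at ξ. We obtain $s\in(0,\frac\pi4)$ with $1-\cos2s\le\eta/3$, and a continuous $\iota_1\colon L\to\Sigma$ such that

$$s/2\le\angle(\iota_1\nu,\xi)\le s,\qquad\angle(\sigma_\xi\iota_1\nu,\nu)\le1/2\qquad(\nu\in L).$$

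These conditions are vacuous if $L$ is empty. Put $\lambda=\frac14(1-\cos\frac s4)<\frac14$.

The mapping $\sigma_\xi$ is uniformly continuous on the compact set $\{\zeta\in\Sigma: s/4\le\angle(\zeta,\xi)\le2s\}$. Choose a positive $\delta\le\min\{s/4,\eta/3\}$ such that points of this set at distance at most δ have images at distance at most $1/2$. Choose a positive $\omega\le\eta/3$ with $2M\omega<\lambda$.

Finally, fix $r\le r_0$ so small that (3) holds for $0<|u|\le2Mr$ and Lemma 2.9 provides $\iota_2\colon\Sigma\to X$ for these δ and $r$. Write $D=D_r$ and $j=\iota_2\iota_1$. For $\nu\in L$, we have $(1-\delta)r\le|j\nu|\le r$, $s/4\le\varphi(j\nu)\le2s$ and

$$\angle(\sigma_\xi\sigma_aj\nu,\nu)\le1. \tag{5}$$

By (3),

$$q(j\nu)\le-(1-\delta)(\cos2s-\omega)r\le-(1-\eta)r,\qquad e(j\nu)\ge\tfrac r2\left(1-\cos\tfrac s4\right).$$

Therefore

$$j(L)\subset D\qquad\text{and}\qquad e\ge2\lambda r\ \text{ on } j(L). \tag{6}$$

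*Step 3: The directions of consecutive iterates.* For $u\ne a$, let $\psi(u)=\angle_a(u,Tu)$. Angle comparison and (2) give

$$\cos\psi(u)\ge\frac{|u|^2+|Tu|^2-d^2(u,Tu)}{2|u||Tu|}\ge\frac{|u|}{|Tu|}>0. \tag{7}$$

So $\sigma_au$ and $\sigma_aTu$ are joined in Σ by a unique geodesic $I(u)$, of length $\psi(u)<\pi/2$, which depends continuously on $u$.

Let $Q=\{u\in X:|u|\le2r,\ q(u)<0\}$. We claim that every $u\in Q$ has the following properties:

(P1) $I(u)\subset B(\xi,\pi)$;

(P2) if $e(Tu)\ge\lambda r$, then $\sigma_aTu\ne\xi$;

(P3) if $e(u)\ge\lambda r$, then $\xi\notin I(u)$.

Since $q(u)<0$, (3) gives $\varphi(u)<\pi/2$, and (P1) follows. By Lemma 3.1(a), $|Tu|\le2Mr$, so (3) applies to $Tu$. If $\sigma_aTu=\xi$, it yields $e(Tu)\le2M\omega r<\lambda r$, which proves (P2). If $e(u)\ge\lambda r$, then (3) and (7) give

$$\begin{aligned}|Tu|\cos\varphi(Tu)&\le-q(Tu)+2M\omega r\le-q(u)+2M\omega r\\&=|u|-e(u)+2M\omega r<|u|\le|Tu|\cos\psi(u).\end{aligned}$$

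Thus the distance from $\sigma_aTu$ to ξ exceeds the length of $I(u)$, which proves (P3).

*Step 4: Mapping $D$ back to the link.* Let $\chi\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\lambda r]$ and to $0$ on $[2\lambda r,\infty)$. For $u\in D$, put

$$\tau(u)=\sum_{k\ge0}\chi(e(T^ku)).$$

By (4) and Lemma 3.1(c), all but finitely many terms vanish identically on $D$. Hence τ is continuous. Define a continuous $P\colon D\times[0,\infty)\to\Sigma$ by letting $P(u,\cdot)$ traverse $I(T^ku)$ at constant speed on $[k,k+1]$. Put $h(u)=P(u,\tau(u))$. We show that

$$h(D)\subset B(\xi,\pi)\setminus\{\xi\}. \tag{8}$$

Let $u\in D$. Then $u\in Q$. Also $T^ku\in Q$ whenever $e(T^ku)<2\lambda r$, since in that case

$$q(T^ku)<2\lambda r-|u|<0\qquad\text{and}\qquad|T^ku|<2\lambda r-q(u)\le2r.$$

Let $m$ and $m'$ be the first indices $k$ with $e(T^ku)\ge\lambda r$ and $e(T^ku)\ge2\lambda r$, respectively. As $e(T^ku)$ is nondecreasing, $m\le\tau(u)\le m'$.

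If $m<m'$ or $m'=0$, then $h(u)\in I(T^ku)$ for some $k$ with $T^ku\in Q$ and $e(T^ku)\ge\lambda r$, so (P1) and (P3) apply. Otherwise $m=m'\ge1$ and $h(u)=\sigma_aT^mu$, and we apply (P1) and (P2) to $T^{m-1}u\in Q$. This proves (8).

By (8), $\sigma_\xi h\colon D\to L$ is defined and continuous. In particular, $L\neq\emptyset$. By (6), $\tau=0$ on $j(L)$, so $\sigma_\xi hj=\sigma_\xi\sigma_aj$. By (5), this mapping is homotopic to the identity of $L$ along geodesics. It factors through the contractible set $D$, so $L$ is contractible. □

**Corollary 3.3.** *Let $X$ be a proper, geodesically complete Hadamard space, and let $\theta<0$. If $\dim X\le3$, or if $X$ is a topological manifold, then every member of $\mathcal F_\theta(X)$ is convex.*

*Proof.* It suffices to show that no normal link $L$ is contractible. For manifolds of dimension at least two, this follows from Lemma 2.3.

Let $\dim X\le3$, and suppose that $L=\Sigma_\xi(\Sigma_aX)$ is contractible. Geodesics of $\Sigma_aX$ extend through ξ, so $L$ has at least two points. Being connected, $L$ contains a nonconstant geodesic, which extends to a unit speed local geodesic $c\colon\mathbb R\to L$.

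We claim that $L$ contains a simple closed curve. The curve $c$ is injective on intervals of length less than π. So if it is not injective, a minimal closed subloop will do. If it is injective, compactness of $L$ gives $s,s'$ with $s'-s>1>d(c(s),c(s'))$. Then $c([s,s'])$ and $[c(s),c(s')]$ are different arcs with the same endpoints, and their union contains a simple closed curve.

By Lemma 2.2(b), $\dim L\le1$. Hence mappings from closed subsets of $L$ to a circle extend over $L$ [20, Theorem VI.4]. Thus $L$ retracts onto a circle, a contradiction. □

We next show that contractible links do produce nonconvex fixed point sets. For a complete CAT(1) space $G$, the Euclidean cone $Y=\operatorname{Cone}(G)$ is a Hadamard space [13, Theorem II.3.14]. We denote its vertex by $o$ and its points by $y=sg$, where $g\in G$ and $s=|y|:=d(o,y)$.

**Theorem 3.4.** *Let $G$ be a contractible complete CAT(1) space, let $Y=\operatorname{Cone}(G)$, and let $X=Y\times_f\mathbb R^m$, where $m\ge1$ and $f(y)=1+|y|$. Then $X$ is a Hadamard space, and $E=\{o\}\times\mathbb R^m$ is a convex subset isometric to $\mathbb R^m$. Moreover:*

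(a) *For every $\theta<0$, every nonempty closed set $F\subset E$ belongs to $\mathcal F_\theta(X)$. If $G$ is a finite simplicial complex with the all-right spherical metric, the mapping can be chosen Lipschitz.*

(b) *$X$ is proper if $G$ is compact. It is geodesically complete if $G$ is geodesically complete and is not a point.*

*Proof.* By Lemma 2.7, $X$ is a Hadamard space. Its metric dominates the product metric and is comparable to it on bounded sets. Hence $E$ and the slices $Y\times\{x\}$ are isometrically embedded, and $X$ is proper if $G$ is compact.

(a) We first estimate the effect of moving away from $E$. Fix $v=(o,x_0)\in E$ and $x\in\mathbb R^m$. For each $g\in G$, the mapping $(y,z)\mapsto(|y|g,z)$ is nonexpansive and fixes $E$. Therefore $\ell(s):=d((sg,x),v)$ does not depend on $g$. It is convex, since $s\mapsto(sg,x)$ is a geodesic.

By the Cauchy–Schwarz inequality, $(\alpha^2+f^2\beta^2)^{1/2}\ge(1-f^{-2})^{1/2}\alpha+\beta$. Also $1-(1+s)^{-2}\ge3s/4$ on $[0,1]$. Integrating along any curve from $v$ to $(tg,x)$, we obtain, for $0\le t\le1$,

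$$\ell(t)\ge|x-x_0|+\int_0^t\sqrt{1-(1+s)^{-2}}\,ds\ge\ell(0)+\tfrac12t^{3/2}.$$

By convexity, $\ell(s+t)-\ell(s)\ge\frac12t^{3/2}$, and so

$$\ell(s+t)^2\ge\ell(s)^2+\ell(s)\,t^{3/2}\qquad(s\ge0,\ 0\le t\le1). \tag{9}$$

Next, we use contractibility to move away from $E$ continuously. Choose $g_0\in G$ and a continuous $H\colon G\times[0,\infty)\to G$ with $H(g,\tau)=g_0$ for $\tau\le\frac12$ and $H(g,\tau)=g$ for $\tau\ge1$. Define $S\colon Y\times[0,\infty)\to Y$ by

$$S(y,0)=y,\qquad S(sg,t)=(s+t)H(g,s/t)\quad(t>0).$$

Then $|S(y,t)|=|y|+t$. Considering the cases $|y|\ge t$ and $|y|<t$ separately, we see that $d(y,S(y,t))\le3t$. The mapping $S$ is continuous where $t>0$, and this bound gives continuity at $t=0$.

For $u=(y,x)\in X$, put

$$t(u)=\left(\frac{\min\{1,d(u,F)\}}{9\kappa}\right)^2,\qquad Tu=(S(y,t(u)),x).$$

Then $T$ is continuous and $F(T)=F$. For $v\in F$, we have $d(u,v)\ge9\kappa\sqrt{t(u)}$, so (9) yields

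$$d^2(Tu,v)-d^2(u,v)\ge9\kappa\,t(u)^2\ge\kappa\,d^2(u,Tu).$$

This is (2).

If $G$ is a finite complex, take $H$ piecewise linear, hence Lipschitz. Then $S$ is locally Lipschitz away from $(o,0)$ and positively homogeneous of degree one. Since $G$ is compact, $S$ is Lipschitz. The function $t(\cdot)$ is Lipschitz and $f(S(y,t(u)))\le2f(y)$, so $T$ increases lengths by at most a constant factor.

(b) It remains to extend a nonconstant geodesic from $u'=(y',x')$ to $u=(y,x)$ beyond $u$. We first find a closed convex set $Y'\subset Y$ that contains $o,y,y'$ and in which $y$ has a Euclidean neighbourhood.

If the three points lie on a geodesic, extend it to a line $Y'$. This is possible because $Y$ is geodesically complete [8, Section 4.2]. Otherwise $y=sg$ and $y'=s'g'$, with $s,s'>0$ and $0<d(g,g')<\pi$. In that case, prolong $[g',g]$ slightly beyond $g$, and let $Y'$ be the flat sector over the prolonged segment.

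The projection $P_{Y'}$ is nonexpansive and fixes $o$, so it does not increase $f$. Thus $P_{Y'}\times\mathrm{id}$ is a nonexpansive retraction of $X$ onto $X'=Y'\times\mathbb R^m$, and $X'$ is convex. If $[u',u]$ had no extension beyond $u$, the geodesic contraction of $X'$ to $u'$ would also contract $X'\setminus\{u\}$. This is impossible, since $u$ is a manifold point of $X'$ and so $H_*(X',X'\setminus\{u\})\neq0$. □

**Corollary 3.5.** *For each $n\ge4$, there is a proper, geodesically complete Hadamard space of dimension $n$ containing a flat $E\cong\mathbb R^{n-3}$ with the following property. For every $\theta<0$, every nonempty closed subset of $E$ is the fixed point set of a Lipschitz θ-generalized demimetric mapping.*

*Proof.* Let $G$ be the barycentric subdivision of a triangulation of the dunce hat [21]. This is a finite, contractible, two-dimensional flag complex without free faces. With the all-right spherical metric, it is CAT(1) and geodesically complete [13, II.5.18 and II.5.10]. Apply Theorem 3.4 with $m=n-3$. □

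**Remark 3.6.** The other hypotheses in the low-dimensional part of Corollary 3.3 are also needed. Take $m=1$ in the construction above.

1. If $G$ is a point, then $X$ is proper and two-dimensional, but not geodesically complete.
2. If $G=\mathbb R$, then $X$ is geodesically complete and three-dimensional, but not proper.
3. If $G$ consists of two points at distance π, then $X$ is homeomorphic to the plane. Use $S(sg,t)=(s+t)g$ for $s>0$ and $S(o,t)=tg_0$. The verification of (2) is unchanged, but $T$ need not be continuous.

In each case, every nonempty closed subset of the line $E$ is a fixed point set.

We now turn to the opposite question of which convex sets occur. There may be very few.

**Example 3.7.** On the 3-regular tree, the only continuous θ-generalized demimetric mapping with $\theta<0$ is the identity.

*Proof.* Let $a\in F(T)$, and suppose that a vertex $c$ is not fixed. Some component $V$ of the complement of $c$ contains neither $a$ nor $Tc$. By Lemma 3.1(b), $Tu\in V$ when $u\in V$ is far from $c$. By connectedness of $V\cup\{c\}$, some $u\in V$ satisfies $Tu=c$. Then $d(Tu,a)<d(u,a)$, contrary to (2). So all vertices are fixed, and Corollary 3.3 completes the proof. □

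The general obstruction is that the complement of a unique fixed point must have the same homotopy as the space at infinity.

**Lemma 3.8.** *Let $X$ be a proper Hadamard space with $\{a\}\in\mathcal F_\theta(X)$, where $\theta<0$. Let $K$ be a compact space and $R>0$.*

(a) *Every continuous mapping $K\to X\setminus\{a\}$ is homotopic in $X\setminus\{a\}$ to a mapping into $X\setminus\bar B(a,R)$.*

(b) *If $f_0,f_1\colon K\to X\setminus\bar B(a,2R)$ are homotopic in $X\setminus\{a\}$, then they are homotopic in $X\setminus\bar B(a,R)$.*

*Proof.* Let $T$ be a continuous θ-generalized demimetric mapping with $F(T)=\{a\}$. A mapping $f$ is homotopic to $T^kf$ along the segments $[T^if,T^{i+1}f]$. By (2) and Lemma 3.1(b), the distance to $a$ never drops below half its initial value during this homotopy. Now (a) follows from Lemma 3.1(c).

For (b), let $f_t$ be a homotopy in $X\setminus\{a\}$. For large $k$, the homotopy $T^kf_t$ avoids $\bar B(a,R)$. So do the homotopies from $f_0$ to $T^kf_0$ and from $f_1$ to $T^kf_1$. □

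**Theorem 3.9.** *Let $X$ be a proper, geodesically complete Hadamard space. Suppose that for each $a\in X$ there is $\theta<0$ with $\{a\}\in\mathcal F_\theta(X)$. Then $X$ is homeomorphic to $\mathbb R^n$ for some $n$.*

*Proof.* We first show that all spaces of directions are homotopy equivalent. Let $a\ne b$ and $R=d(a,b)$. By Lemma 2.2(c), the mappings $\sigma_a$ and $\sigma_b$ have homotopy inverses

$$\alpha\colon\Sigma_aX\to X\setminus\{a\},\qquad\beta\colon\Sigma_bX\to X\setminus\{b\}.$$

By Lemma 3.8(a), we may assume that both take their values outside $\bar B(a,2R)\cup\bar B(b,2R)$.

The mappings α and $\beta\sigma_b\alpha$ are homotopic in $X\setminus\{b\}$. By Lemma 3.8(b), they are homotopic in $X\setminus\bar B(b,R)$, which does not contain $a$. Hence

$$(\sigma_a\beta)(\sigma_b\alpha)\simeq\sigma_a\alpha\simeq\mathrm{id}.$$

By symmetry, $(\sigma_b\alpha)(\sigma_a\beta)\simeq\mathrm{id}$, and so $\Sigma_aX\simeq\Sigma_bX$.

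By Lemma 2.2(a), the common homotopy type is that of a sphere $S^{n-1}$. By Lemma 2.3, $X$ is a topological $n$-manifold, and it is contractible. If $n\ge3$, then $X\setminus\{a\}\simeq S^{n-1}$ is simply connected. Lemma 3.8(b), applied to a loop and a constant loop, then shows that $X$ is simply connected at infinity. Lemma 2.4 completes the proof. □

**Theorem 3.10.** *Let $X$ be a Hadamard space that is a topological manifold of dimension at most four, and let $\theta<0$. Then every nonempty compact convex set $C\subset X$ belongs to $\mathcal F_\theta(X)$.*

*Proof.* We construct $T$ as an approximate inverse of a contraction towards $C$. Put $\mu=|\theta|/2$, $\Omega=X\setminus C$ and

$$Jz=\frac1{1+\mu}z\oplus\frac\mu{1+\mu}P_Cz\qquad(z\in\Omega).$$

Then $P_CJz=P_Cz$ and $d(z,C)=(1+\mu)d(Jz,C)$. So $J\colon\Omega\to\Omega$ is continuous and proper.

Let $u\in\Omega$, $p=P_Cu$ and $r=d(u,p)$. Let $c$ be a unit speed geodesic from $p$ that passes through $u$. It makes an angle of at least $\pi/2$ with $[p,v]$ for each $v\in C\setminus\{p\}$ [13, Proposition II.2.4]. Hence

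$$d^2(c(s),v)\ge s^2+d^2(p,v)\qquad(v\in C). \tag{10}$$

In particular, $P_Cc(s)=p$. It follows that

$$J^{-1}(u)=\{z:\ d(p,z)=(1+\mu)r,\ u\in[p,z]\},$$

which is nonempty and cell-like by Lemma 2.5.

The function $s\mapsto d^2(c(s),v)-s^2$ is convex. By (10) it is smallest at $0$, so it is nondecreasing. For $z\in J^{-1}(u)$ and $v\in C$, this gives

$$d^2(z,v)-d^2(u,v)\ge(2\mu+\mu^2)r^2=\left(1+\frac4{|\theta|}\right)d^2(u,z)>\kappa\,d^2(u,z).$$

Thus $\{u\}\times J^{-1}(u)$ is contained in

$$W=\{(u',z)\in\Omega\times\Omega:\ d^2(z,v)>d^2(u',v)+\kappa\,d^2(u',z)\ \text{ for all }v\in C\}.$$

This set is open because $C$ is compact. Since $J$ is proper, each $u\in\Omega$ has an open neighbourhood $V$ with $V\times J^{-1}(V)\subset W$.

Apply Lemma 2.6 to the cover by these sets $V$. We obtain a continuous $T\colon\Omega\to\Omega$ with $(u,Tu)\in W$, and in particular $Tu\ne u$, for all $u\in\Omega$. Extend $T$ by the identity on $C$. Then $F(T)=C$ and (2) holds. Lemma 3.1(a) gives continuity at the points of $C$. □

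Combining Corollary 3.3 with Theorems 3.9 and 3.10, we obtain the following characterization.

**Corollary 3.11.** *Let $X$ be a proper, geodesically complete Hadamard space of dimension $n\le4$, and let $\theta<0$. The following are equivalent:*

(i) *every singleton belongs to $\mathcal F_\theta(X)$;*

(ii) *the compact members of $\mathcal F_\theta(X)$ are exactly the nonempty compact convex subsets of $X$;*

(iii) *$X$ is homeomorphic to $\mathbb R^n$.*

The bound on the dimension is sharp.

**Example 3.12.** For each $n\ge5$, there is a Hadamard space $X$ homeomorphic to $\mathbb R^n$ with a point $a$ such that $\{a\}\notin\mathcal F_\theta(X)$ for all $\theta<0$.

*Proof.* Let Π be the Poincaré homology sphere, with a Riemannian metric scaled to be CAT(1). Put $Y=\operatorname{Cone}(\Pi)$, and let $X$ be the metric product $\mathbb R^{n-4}\times Y$. The space $\mathbb R\times Y$ is homeomorphic to the double suspension of Π with one point removed. By the double suspension theorem of Edwards and Cannon [22], it is homeomorphic to $\mathbb R^5$. Hence $X$ is homeomorphic to $\mathbb R^n$.

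Let $a=(0,y_0)$ with $y_0\ne o$. Suppose that $T$ is a continuous θ-generalized demimetric mapping with $F(T)=\{a\}$, and write $T(0,y)=(T_1y,T_2y)$. Then (2) reads

$$d^2(T_2y,y_0)\ge d^2(y,y_0)+\kappa\,d^2(y,T_2y)+(\kappa-1)\|T_1y\|^2.$$

If $T_2y=y$, this forces $T_1y=0$, and hence $y=y_0$. So $T_2$ shows that $\{y_0\}\in\mathcal F_\theta(Y)$.

Now $Y\setminus\{y_0\}\simeq\Sigma_{y_0}Y=S^3$ is simply connected. By Lemma 3.8(b) with $R=|y_0|$, every sufficiently remote loop is null-homotopic in $Y\setminus\{o\}\cong\Pi\times(0,\infty)$. This is false, since Π is not simply connected. □

## 4 Application to monotone inclusion problems

Let $A_1,\dots,A_N\colon X\to2^{X^*}$ be monotone operators satisfying the range condition, in the sense of [23]. Let $J^1_\lambda,\dots,J^N_\lambda$ be their resolvents of order $\lambda>0$. We need only that $J^i_\lambda$ is a nonexpansive self-mapping of $X$ with fixed point set $A_i^{-1}(\mathbf 0)$, and that

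$$d^2(J^i_\lambda x,p)+d^2(J_\lambda^ix,x)\le d^2(x,p)\qquad(x\in X,\ p\in A_i^{-1}(\mathbf 0)); \tag{11}$$

see [23] and [4, Lemmas 2.9 and 2.10].

The algorithm of [4, Theorem 3.7] moves a point towards its image under $T$, and so can fail when $\theta<0$. For instance, take $X=\mathbb R$, $Tx=2x$ (so $\theta=-1$) and $A_i=0$. If the anchor and the initial point equal $1$, all iterates stay in $[1,\infty)$, while the only solution is $0$.

A comparison of (2) with (11) shows that it is the inverse of $T$ that behaves like a resolvent. On a manifold, the corresponding range condition holds automatically.

**Theorem 4.1.** *Let $X$ be a Hadamard space that is a topological manifold, and let $T\colon X\to X$ be a continuous θ-generalized demimetric mapping with $\theta<0$. Then $T$ is surjective. Suppose further that $\Gamma:=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(\mathbf 0)\ne\emptyset$, with $A_i$ as above. Then, for any $x_1\in X$, every sequence satisfying*

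$$x_{n+1}\in T^{-1}\big(J_\lambda^N\circ\dots\circ J_\lambda^1x_n\big),\qquad n\ge1,$$

*converges to an element of $\Gamma$.*

*Proof.* The space $X$ is a proper, connected, orientable manifold. By Lemma 3.1(b), the homotopy $(u,s)\mapsto(1-s)u\oplus sTu$ is proper. Thus $T$ is a proper mapping of degree one, and is therefore surjective.

Put $y_n^0=x_n$ and $y_n^i=J^i_\lambda y_n^{i-1}$, so that $Tx_{n+1}=y_n^N$. For $p\in\Gamma$, (2) and (11) give

$$d^2(x_{n+1},p)+\kappa\,d^2(x_{n+1},y_n^N)+\sum_{i=1}^Nd^2(y_n^i,y_n^{i-1})\le d^2(x_n,p).$$

Hence $d(x_n,p)$ is nonincreasing, and $d(x_{n+1},y_n^N)$ and $d(y_n^i,y_n^{i-1})$ tend to $0$. Choose a convergent subsequence $x_{n_k}\to z$. Then $y^i_{n_k}\to z$ for all $i$ and $x_{n_k+1}\to z$, so $z\in\Gamma$ by continuity. Since $d(x_n,z)$ is nonincreasing, $x_n\to z$. □

## 5 Conclusion

For continuous θ-generalized demimetric mappings with $\theta<0$ on proper, geodesically complete Hadamard spaces, both halves of the Hilbert space description of fixed point sets depend on topology. Fixed point sets are always convex up to dimension three, and need not be from dimension four on. If all singletons occur, the space is homeomorphic to a Euclidean space, and the converse holds exactly up to dimension four.

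Two questions remain open. The proof of Theorem 3.10 uses compactness of $C$, and we do not know whether it holds for unbounded closed convex sets. We also do not know a geometric characterization, in dimensions at least five, of the spaces in which all singletons occur.
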